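# MAXIMUM LIKELIHOOD WITH TENSOR PRODUCT SPLINES AT EVERY SMOOTHNESS AND UP TO THE THRESHOLD OF IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

Let φ be a regression function, a generalized regression function, or the logarithm of a density or conditional density. Let $\varphi^*$ be its best approximation by a specified sum of functions of at most $d$ variables. Stone (1994) showed that unpenalized fitting of sums of tensor product splines, with $J$ basis functions per variable, estimates $\varphi^*$ and its components at the $L_2$ rate $n^{-p/(2p+d)}$. For maximum likelihood, his theorem and its successors require smoothness $p>d/2$ and $J^{2d}=o(n)$. We obtain the same rate, for the same estimate, for every $p>0$. The only restriction on the size of the model is $J^d\log n=o(n)$, and the order of this threshold is sharp. For logistic and probit models of any order, and for Poisson, density and conditional density models that are pairwise or saturated, no smoothness is assumed: the squared error is of the order of the squared $L_2$ approximation error plus $J^d/n$. The leading constant in the Kullback–Leibler loss is also determined.

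## 1. Introduction

An unknown function of many variables is commonly modeled as a sum of main effects and low-order interactions, each represented by splines, and fitted by maximum likelihood. The theory for this procedure has required the number of parameters to be small compared with $\sqrt n$.

To see what this excludes, consider a binary response whose logit is modeled as

$$\varphi_0+\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_3)+\varphi_{12}(x_1,x_2).\tag{1.1}$$

If the terms are Lipschitz, then bias and variance are balanced by about $n^{1/2}$ parameters. If $\varphi_{12}$ jumps across a curve, about $n^{2/3}$ are needed. Neither case is covered. The reason is that the likelihood is nearly quadratic only on uniformly bounded sets of functions, and the usual way to bound the estimate uniformly is to multiply its $L_2$ error by the square root of the dimension.

We use the framework of Stone (1994). Let $W_1,\dots,W_n$ be independent copies of $W=(X,Y)$. The function φ of interest is defined on the range $\mathcal Z=[0,1]^L$ of a random vector $Z$ with density $f$. A function $h$ on $\mathcal Z$ incurs a loss $\ell(h)=\ell(h;W)$, as follows.

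In *regression*, $Z=X$, $\varphi(x)=E(Y\mid X=x)$ and $\ell(h)=\frac12[Y-h(X)]^2$.

In *generalized regression*, $Z=X$, and we are given an exponential family with densities $\exp[\alpha(t)y-\gamma(t)]$, $t\in\mathbb R$, and mean function $\mu=\gamma'/\alpha'$. Here $E(Y\mid X=x)=\mu(\varphi(x))$ and $\ell(h)=\gamma(h(X))-\alpha(h(X))Y$.

In *conditional density estimation*, $Z=(X,Y)$, where $X$ has $M$ coordinates, $\varphi=\log f_{Y|X}$ and

$$\ell(h)=\kappa(X;h)-h(Z),\qquad \kappa(x;h)=\log\int e^{h(x,y)}\,dy .$$

*Density estimation* is the case $M=0$.

We call the last two the density contexts and the last three the likelihood contexts. Set $\varphi_h=h-\kappa(\cdot\,;h)$ in the density contexts and $\varphi_h=h$ otherwise.

Let $\mathcal S_0$ be a collection of subsets of $\{1,\dots,L\}$ that is closed under taking subsets, and set $d=\max_{s\in\mathcal S_0}\#s\ge1$. In the two regression contexts let $\mathcal S=\mathcal S_0$. In the density contexts let $\mathcal S$ consist of the members of $\mathcal S_0$ not contained in $\{1,\dots,M\}$. Terms in $x$ alone then cancel from $\varphi_h$, so we take every maximal member of $\mathcal S_0$ to be in $\mathcal S$.

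A *candidate* is a sum over $s\in\mathcal S_0$ of integrable functions of the variables $z_l$, $l\in s$. Set

$$R(h)=E\,\ell(h;W),\qquad R_n(h)=n^{-1}\sum_i\ell(h;W_i).$$

The best approximation $\varphi^*$ is $\varphi_h$ for a candidate $h$ that minimizes $R$. The estimate $\hat\varphi$ is obtained in the same way by minimizing $R_n$ over spline candidates, with no penalty or constraint. Our purpose is to establish the rate of convergence of $\hat\varphi$ and its components essentially as soon as there are enough data to identify the spline model.

## 2. Statement and discussion of results

Divide $[0,1]$ into $K=K_n$ equal intervals. Fix integers $m\ge0$ and $-1\le q<m$, and consider the piecewise polynomials of degree $m$ that have $q$ continuous derivatives. This space has a B-spline basis $B_1,\dots,B_J$, where $K\le J\le(m+1)K$. Let $G_s$ be its tensor product in the variables $z_l$, $l\in s$, with product basis $B_{sj}$. The space $G_\emptyset$ consists of the constants.

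Set $G_0=\sum_{s\in\mathcal S_0}G_s$. This space is *identifiable* if no nonzero member vanishes at all of $Z_1,\dots,Z_n$. Let $\hat\varphi$ and $\varphi_n^*$ denote $\varphi_g$ for $g$ minimizing $R_n$ and $R$, respectively, over $G_0$.

Write $\|h\|^2=Eh^2(Z)$ and $\|h\|_n^2=n^{-1}\sum_ih^2(Z_i)$. Let $H_s^0$ consist of the square integrable functions of $z_l$, $l\in s$, that are orthogonal under $\|\cdot\|$ to the square integrable functions of any proper subset of these variables. Let $G_s^0$ consist of the members of $G_s$ that are orthogonal under $\|\cdot\|_n$ to $G_t$ for all $t\subsetneq s$. The *components* $\varphi_s^*\in H_s^0$ and $\hat\varphi_s\in G_s^0$, $s\in\mathcal S$, are defined by requiring that their sums, normalized in the density contexts, equal $\varphi^*$ and $\hat\varphi$.

In regression we assume that $EY^2<\infty$. In generalized regression we assume the following.

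- The function φ is bounded, α and γ are three times continuously differentiable, $\alpha'>0$ and $\mu'>0$.
- For some $c>0$, $E(e^{c|Y|}\mid X)$ is bounded.
- Almost surely, $\gamma''(t)-\alpha''(t)Y>0$ for all $t$. For each $T$ there is a $c>0$ such that, with conditional probability at least $c$ given $X$, this quantity is at least $c$ for all $|t|\le T$.

These correspond to (2.2), (4.14) and (4.22) of Stone (1994), except that he needs only two derivatives. They hold in logistic, probit and Poisson regression with bounded φ.

CONDITION 1. The function $\log f$ is bounded on $\mathcal Z$.

Under Condition 1, a square integrable $\varphi^*$ has essentially unique components [Stone (1994), Lemma 3.1].

CONDITION 2. At least one of the following holds.

(a) The context is regression; or it is generalized regression and, for some $r\ge1$, the ratio of $|\alpha'(t)[\mu(t)-\mu(\varphi(x))]|$ to $|t|^{r-1}$ is bounded away from zero and infinity for all $x$ and all large $|t|$.

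(b) The context is Poisson regression or a density context, and $d\le2$ or $d=L$.

(c) The function $\varphi^*$ exists and is continuous.

Alternative (a) covers logistic regression ($r=1$) and probit regression ($r=2$). Neither (a) nor (b) places any further restriction on the unknown function.

CONDITION 3. $J\to\infty$ and $J^d\log n=o(n)$.

THEOREM 2.1. *Suppose Conditions 1–3 hold. Then $\varphi^*$ exists and is square integrable. With probability tending to one, $G_0$ is identifiable and $\hat\varphi$ and its components exist and are unique. In the likelihood contexts, $\|\varphi_n^*\|_\infty=O(1)$ and $\|\hat\varphi-\varphi_n^*\|_\infty=o_P(1)$.*

Set
$$\rho_n=\sum_{s\in\mathcal S}\min_{g\in G_s}\|g-\varphi_s^*\|.$$
This $L_2$ approximation error tends to zero as $J\to\infty$.

THEOREM 2.2. *Suppose Conditions 1–3 hold. Then*
$$\|\hat\varphi_s-\varphi_s^*\|^2=O_P(\rho_n^2+J^d/n),\qquad s\in\mathcal S,$$
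*and*
$$\|\hat\varphi-\varphi^*\|^2=O_P(\rho_n^2+J^d/n).$$

COROLLARY 2.1. *Suppose Conditions 1 and 2 hold. Let $p>0$ be arbitrary, and suppose that $\rho_n=O(J^{-p})$ and $J\asymp n^{1/(2p+d)}$. Then the squared errors in Theorem 2.2 are $O_P(n^{-2p/(2p+d)})$.*

If the components have Hölder smoothness $p\le m+1$, then Condition 2(c) holds and $\rho_n=O(J^{-p})$ [Schumaker (1981), Theorem 12.8 and (13.69)]. Thus Stone's rate is valid in all four contexts, for every $d$ and every $p>0$.

Under (a) or (b), the components may be discontinuous. For example, a bounded function of bounded variation is approximated by uniformly bounded splines with $L_1$ error $O(1/J)$. This gives $p=1/2$ and squared error $O_P(n^{-1/(d+1)})$.

The next two results concern sharpness. Let $D_n=\sum_{s\in\mathcal S}(J-1)^{\#s}$ be the number of free parameters. Let $t_n$ be the trace of the inverse Hessian of $R$ times the covariance matrix of the score of one observation, both evaluated in the spline model at $\varphi_n^*$. This is the trace familiar from Takeuchi's information criterion.

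THEOREM 2.3. *Suppose Conditions 1–3 hold in a likelihood context. Then*
$$R(\hat\varphi)-R(\varphi_n^*)=\frac{t_n+o_P(D_n)}{2n}.$$
*Suppose also that $\varphi^*=\varphi$ and, in generalized regression, that the conditional distribution of $Y$ belongs to the exponential family. Then $t_n/D_n\to1$. Thus the Kullback–Leibler loss of $\hat\varphi$ exceeds the smallest loss in the spline model by $[1+o_P(1)]D_n/(2n)$.*

THEOREM 2.4. *Suppose Condition 1 holds. There is a $c_0>0$ such that if $n\le c_0J^d\log n$, then, with probability tending to one, $G_0$ is not identifiable and $\hat\varphi$ either does not exist or is not unique.*

Two cases are left open. One is the range in which $n$ is a large fixed multiple of $J^d\log n$. The other is a discontinuous $\varphi^*$ outside (a) and (b), as in a density model with $3\le d<L$. There the proofs apply whenever $\|\varphi_n^*\|_\infty$ is bounded.

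In the likelihood contexts, Stone (1994) assumes Hölder smoothness $p>d/2$ and $J^{2d}=o(n^{1-\delta})$. Barron and Sheu (1991) have a similar dimension restriction for univariate densities. The theory was extended by Stone, Hansen, Kooperberg and Truong (1997) and by Huang (1998b, 2001). For splines, Huang assumes that $\varphi^*$ is bounded, that $J^{2d}=o(n)$ and that the approximation error is $o(J^{-d/2})$. The corresponding restrictions remain in the unpenalized case of Huang and Su (2021). Sieve results that impose a known uniform bound on the fitted function [see Birgé and Massart (1998)] concern a different estimate.

For models without ANOVA structure, Cattaneo, Feng and Shigida (2024) treat a wide class of losses. Up to logarithms, they allow dimension $o(n)$ when the fit separates over the cells of a partition, but they need dimension $o(\sqrt n)$ for connected bases such as splines. They ask whether consistency holds under the weaker condition. Theorems 2.1 and 2.4 answer this question for the likelihoods and splines considered here.

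For least squares, conditions like Condition 3 are known to suffice; see Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015), and see Huang (1998a) for components. That context is included for completeness. The contribution of this paper is in the other three.

The proof has two parts. The first bounds $\varphi_n^*$ by testing the nonlinear score equations against localized splines, one set of variables at a time. The exponential localization is adapted from work on linear projections by Douglas, Dupont and Wahlbin (1975) and de Boor (1976). The second shows that $\hat\varphi$ concentrates uniformly about some nonrandom spline, and then identifies that spline. It is related in spirit to the leave-one-out analysis of sparse paired comparisons in Chen, Gao and Zhang (2022).

## 3. Regression

The lemmas in this section apply in all four contexts. Condition 1 is assumed from now on, as is Condition 3 except in the proof of Theorem 2.4. The positive constants $c$ and $C$ do not depend on $n$ or $K$. The norms $\|\cdot\|_r$, the volumes $|Q|$ and unmarked integrals refer to Lebesgue measure, and $\nu h=\int h\,d\nu$. Set $\delta_n=J^d/n$. A sequence of numbers is *negligible* if it is $O(n^{-a})$ for every $a$, and an event is negligible if its probability is.

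Let $\mathcal A_t$ integrate out the variables in $t$, and set

$$\Pi_s=\mathcal A_{s^c}\prod_{l\in s}(I-\mathcal A_{\{l\}})=\sum_{t\subset s}(-1)^{\#(s\setminus t)}\mathcal A_{t^c},\qquad \Pi=\sum_{s\in\mathcal S}\Pi_s .\tag{3.1}$$

These projections are bounded on every $L_r$, and $\sum_{t\subset s}\Pi_t=\mathcal A_{s^c}$. Also, $\Pi_sG_0\subset G_s$, and $\Pi_s$ annihilates every function that is free of some variable in $s$.

For a candidate $h$ we have $\varphi_{\Pi h}=\varphi_h$. We therefore work in the image $H$ of the candidates under Π and in $G=\Pi G_0$, which has dimension $D_n$. In the density contexts, $\int h(x,y)\,dy=0$ for $h\in H$. Let $h^*\in H$ and $g_n^*,\hat g\in G$ be the minimizers corresponding to $\varphi^*,\varphi_n^*,\hat\varphi$.

An *$s$-cell* is obtained by restricting each $z_l$, $l\in s$, to one of the $K$ intervals. A *cell* is an $s$-cell for some $s\in\mathcal S_0$. Let $\mathrm{av}_sh(z)$ be the average of $h$ over the $s$-cell containing $z$.

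LEMMA 3.1. (i) *If $g=\sum_j\beta_jB_{sj}$, then $|\beta_j|\le C\,\mathrm{av}_s|g|$ wherever $B_{sj}\ne0$. Hence $|g|\le C\,\mathrm{av}_s|g|$.*

(ii) *Let $g\in G_0$ and $r\in\{1,2\}$. Then $\|g\|_\infty^r\le CJ^d\|g\|_r^r$. If a measure ν satisfies $\nu(Q)\le a|Q|$ for all cells $Q$, then $\nu|g|^r\le Ca\|g\|_r^r$.*

PROOF. The B-splines that do not vanish on a knot interval form a basis of the polynomials of degree $m$ there [de Boor (1978)]. After rescaling, only finitely many such bases occur. Equivalence of norms in finite dimensions gives the bound on $\beta_j$. The bound on $g$ follows because the $B_{sj}$ are nonnegative with sum 1. For (ii), apply (i) to each $\Pi_sg$. □

Let $\phi_j$ be a basis of a subspace of $G_0$, orthonormal in a norm uniformly equivalent to $\|\cdot\|_2$. By (ii),
$$\sum_j\phi_j^2\le CJ^d.\tag{3.2}$$

LEMMA 3.2. *Let $\Psi(k;W)$ be a nonnegative quadratic form in $k$ on a subspace of $G_0$. Suppose that $\Psi(k;W)\le Cb\|k\|_\infty^2$ and $E\Psi(k;W)\le C\|k\|_2^2$, where $b=b_n\ge1$ and $b\delta_n\log n\to0$. Then, outside a negligible event,*
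$$\Big|n^{-1}\sum_i\Psi(k;W_i)-E\Psi(k;W)\Big|\le o(1)\|k\|_2^2\quad\text{for all }k.$$

PROOF. For independent centered symmetric matrices $A_i$ of order $D$, with $\|A_i\|\le a$ and $\|\sum EA_i^2\|\le\sigma^2$, Theorem 1.4 of Tropp (2012) gives
$$P\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le2D\exp\Big(-\frac{u^2/2}{\sigma^2+au/3}\Big).$$
In an orthonormal basis, Lemma 3.1 allows $a=CbJ^d$ and $\sigma^2=CnbJ^d$. Take $u=n(b\delta_n\log n)^{1/4}$. □

In particular, outside a negligible event,
$$\tfrac12\|g\|\le\|g\|_n\le2\|g\|,\qquad g\in G_0,\tag{3.3}$$
and then $G_0$ is identifiable.

LEMMA 3.3. *Suppose that $h^*$ is square integrable and that $\hat g$ exists with probability tending to one. When (3.3) holds, $\hat g$ determines unique components $\hat\varphi_s$, and*
$$\|\hat\varphi_s-\varphi_s^*\|\le C(\|\hat g-h^*\|+\rho_n)+O_P(\delta_n^{1/2}).$$

PROOF. Set $V_s=\sum_{t\subsetneq s}G_t$. Since $G_s=G_s^0\oplus V_s$, components exist by induction.

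Let $g=\Pi\sum_{s\in\mathcal S}g_s$ with $g_s\in G_s^0$. Since $g_s-\Pi_sg_s\in V_s$, we have $\|g_s\|_n\le\|\Pi_sg_s\|_n$. Moreover, $\Pi_sg_s=\Pi_sg-\sum_{t\supsetneq s}\Pi_sg_t$. Downward induction on $s$ and (3.3) give
$$\sum_s\|g_s\|\le C\|g\|,\tag{3.4}$$
which implies uniqueness.

Let $u_s$ be the $\|\cdot\|$-projection of $\varphi_s^*$ on $G_s$, and let $v_s$ be the $\|\cdot\|_n$-projection of $u_s$ on $V_s$. Take a $\|\cdot\|$-orthonormal basis $\phi_j$ of $V_s$. By (3.3),
$$\|v_s\|^2\le C\sum_j\Big[n^{-1}\sum_i(u_s\phi_j)(Z_i)\Big]^2.$$
Each $u_s\phi_j$ has mean zero, so the right side has mean $O(\delta_n)$ by (3.2). Now apply (3.4) to $g_s=\hat\varphi_s-(u_s-v_s)$, and use $h^*=\Pi\sum_s\varphi_s^*$. □

Primes on $\ell$, $R$ and $R_n$ will denote directional derivatives with respect to the function argument.

LEMMA 3.4. *Suppose the following hold.*

(i) *$R''(h)[k,k]\asymp\|k\|^2$ for $k\in G+\mathbb Rh^*$ and $h$ on the segment from $g_n^*$ to $h^*$.*

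(ii) *With probability tending to one, $\hat g$ exists and $R_n''(g)[k,k]\ge c\|k\|^2$ for $k\in G$ and $g$ on the segment from $g_n^*$ to $\hat g$.*

(iii) *$E\sum_j[\ell'(g_n^*)\phi_j]^2\le CJ^d$ for an orthonormal basis $\phi_j$ of $G$.*

*Then $\|g_n^*-h^*\|\le C\rho_n$ and $\|\hat g-g_n^*\|^2=O_P(\delta_n)$.*

PROOF. The functional $R'(g_n^*)-R'(h^*)$ vanishes on $G$. Hence, for $g\in G$,
$$c\|g_n^*-h^*\|^2\le[R'(g_n^*)-R'(h^*)](g-h^*)\le C\|g_n^*-h^*\|\,\|g-h^*\|.$$
Choose $g=\Pi\sum_su_s$, with $u_s$ as above. Next, (ii) gives $\|\hat g-g_n^*\|^2\le C\sum_j[R_n'(g_n^*)\phi_j]^2$. The scores are centered, so this sum has mean $O(\delta_n)$ by (iii). □

In regression, $h^*$ is the projection of φ on the closed subspace $H\cap L_2$. We have $R''[k,k]=\|k\|^2$ and $R_n''[k,k]=\|k\|_n^2$. Hypothesis (iii) follows from (3.2) and $E[Y-g_n^*(X)]^2\le EY^2$. Thus (3.3) and Lemmas 3.3 and 3.4 prove Theorems 2.1 and 2.2 in this context.

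PROOF OF THEOREM 2.4. Choose $s\in\mathcal S$ with $\#s=d$. At least $cJ^d$ of the $B_{sj}$ have disjoint supports, each of probability at most $CJ^{-d}$. The number of these supports that contain no observation has mean at least $cJ^dn^{-Cc_0}$, which tends to infinity if $c_0$ is small. The indicators of emptiness are negatively correlated, so the variance is at most the mean.

Thus, with probability tending to one, some $B_{sj}$ vanishes at every $Z_i$. In each context, replacing $g$ by $g-B_{sj}$ then changes $\varphi_g$ and does not increase $R_n$. □

## 4. Generalized regression

Lemmas 4.1–4.5 bound $g_n^*$, and Lemmas 4.6–4.8 show that $\hat g$ is uniformly close to it. We begin by recording the properties of the loss that will be used. The notation is chosen so that the same proofs apply in Section 5.

In the present context set
$$\nu_W=(1+|Y|)\delta_X,\qquad k^\dagger=|k|,\qquad \mathcal N=\{0\},\qquad \psi_h=f\,\alpha'(h)[\mu(h)-\mu(\varphi)],$$
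where $\delta_X$ is the unit mass at $X$. The loss is convex. Let $h,h_1,h_2,k,u\in H$ be bounded, with the first three bounded by $T$. With constants depending on $T$,

$$|\ell'(h)k|\le C\nu_W|k|,\quad|\ell''(h)[k,u]|\le C\nu_W(k^\dagger|u|),\quad|\ell'''(h)[k,u,u]|\le C\nu_W(k^\dagger u^2),\tag{4.1}$$

$$\ell''(h)[k,k]\ge c\Psi(k;W),\qquad 0\le\Psi(k;W)\le\|k\|_\infty^2,\qquad E\Psi(k;W)\asymp\|k\|_2^2,\tag{4.2}$$

$$E\big[e^{c\nu_W(\mathcal Z)}\nu_W(A)\big]\le C|A|\quad\text{for measurable }A\subset\mathcal Z,\tag{4.3}$$

$$R'(h)k=\int\psi_hk,\qquad\psi_h\perp\mathcal N,\qquad\psi_{h_1}-\psi_{h_2}=w(\varphi_{h_1}-\varphi_{h_2})\ \text{ with }c\le w\le C.\tag{4.4}$$

Here $\perp$ refers to Lebesgue measure. The quadratic form $\Psi(k;W)$ is $k^2(X)$ times the indicator that $\gamma''(t)-\alpha''(t)Y\ge c$ for all $|t|\le T$. The operation $k\mapsto k^\dagger$ satisfies

$$\nu_W\big((k^\dagger)^r\big)\le C\nu_W|k|^r\quad(r=1,2),\qquad\Big\|\sum_j(k_j^\dagger)^2\Big\|_\infty\le C\Big\|\sum_jk_j^2\Big\|_\infty.\tag{4.5}$$

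Finally, the convex function $t\mapsto\gamma(t)-\alpha(t)\mu(\varphi(x))$ has slopes of opposite signs, bounded away from zero, at $t=\pm(\|\varphi\|_\infty+1)$. Hence
$$R(g)\ge c\|g\|_1-C,\qquad g\in G.\tag{4.6}$$

By (4.2) and (4.6), $g_n^*$ exists and is unique. Setting $\bar G=G+\mathcal N\supset G_0$, we have $\psi_{g_n^*}\perp\bar G$.

Fix $z^0\in\mathcal Z$, $\varepsilon\in(0,1]$ and $r\ge1$. Let $\omega_l$ be the probability density on $[0,1]$ proportional to $\exp(-\varepsilon K|z_l-z_l^0|)$. For $a\subset\{1,\dots,L\}$ and $\eta\in\bar G$, set
$$\omega_a(z)=\prod_{l\in a}\omega_l(z_l),\quad\|h\|_{(a)}^r=\int\omega_a|h|^r,\quad N_a=\|\eta\|_{(a)},\quad N_a^-=\sum_{t\subsetneq a}N_t .$$

Jensen's inequality gives $\|\mathcal A_{t^c}\eta\|_{(a)}\le N_{a\cap t}$. Also, $\omega_l\ge\varepsilon K/(2e)$ on the knot interval containing $z_l^0$. Therefore, by (3.1),
$$\|\Pi_s\eta\|_{(a)}\le C\sum_{t\subset a\cap s}N_t,\qquad\mathrm{av}_s|\Pi_s\eta|(z^0)\le C\varepsilon^{-L}\sum_{t\subset s}N_t .\tag{4.7}$$

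In particular, $\|\Pi_s\eta\|_{(a)}\le CN_a^-$ unless $s\supset a$. This is what permits an induction on $a$. Constants do not depend on $z^0$, and they do not depend on ε until it has been fixed.

LEMMA 4.1. *If ψ is bounded, $\psi\perp\bar G$, $a\subset s\in\mathcal S_0$ and $g\in G_s$, then*
$$\Big|\int\omega_a\psi g\Big|\le C\varepsilon\int\omega_a|\psi|\,\mathrm{av}_s|g|.$$

PROOF. Write $g=\sum_j\beta_jB_{sj}$ and choose $z^j$ in the support of $B_{sj}$. On that support, $|\omega_a(z^j)-\omega_a|\le C\varepsilon\omega_a$. By Lemma 3.1, the spline $\sum_j\omega_a(z^j)\beta_jB_{sj}$ differs from $\omega_ag$ by at most $C\varepsilon\omega_a\mathrm{av}_s|g|$. This spline is orthogonal to ψ. □

If $a\subset s\notin\mathcal S$, then $\omega_a\Pi_s\eta\in\mathcal N$. Such terms contribute nothing to $\int\omega_a\psi\eta$.

LEMMA 4.2. *Let $\eta\in\bar G$, $\psi\perp\bar G$ and $\tau>0$. Suppose that, pointwise,*
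$$\psi\eta\ge c|\eta|^r-C\tau^r,\qquad|\psi|\le C(|\eta|+\tau)^{r-1}.$$
*Then $\|\Pi\eta\|_\infty\le C\tau$.*

PROOF. Expand $\eta=\sum_s\Pi_s\eta$ in $\int\omega_a\psi\eta$. Use Hölder's inequality and (4.7) for the terms with $s\not\supset a$.

For $a\subset s\in\mathcal S$, apply Lemma 4.1 first. Since $\omega_a$ varies by a bounded factor on an $s$-cell, $\|\mathrm{av}_s|g|\|_{(a)}\le C\|g\|_{(a)}$. We obtain
$$cN_a^r\le C\tau^r+C(N_a+\tau)^{r-1}(N_a^-+\varepsilon N_a).$$

For a sufficiently small fixed ε, this implies $N_a\le C(\tau+N_a^-)$. Since $N_\emptyset^-=0$, induction gives $N_a\le C\tau$ for all $a$. By (4.7) and Lemma 3.1, $|\Pi_s\eta(z^0)|\le C\tau$ for $s\in\mathcal S$, and $z^0$ is arbitrary. □

An exponential score does not satisfy these growth conditions. For it, we use positivity instead.

LEMMA 4.3. *Let $d\le2$ or $d=L$. Let $\eta\in\bar G$ satisfy $\eta\le\Pi\eta$. Suppose that $\psi=w(e^\eta-\lambda)\perp\bar G$, where the functions $w$ and λ lie between $c$ and $C$. Then $\|\Pi\eta\|_\infty\le C$.*

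PROOF. Take $r=1$. For an $s$-cell $Q$ with $s\in\mathcal S_0$, test ψ against the sum of those $B_{sj}$ that do not vanish identically on $Q$. This gives
$$\int_Qe^\eta\le C|Q|.\tag{4.8}$$
Hence $\int_Q|\psi|\le C|Q|$, and Lemma 4.1 yields
$$\Big|\int\omega_a\psi g\Big|\le C\varepsilon\|g\|_{(a)},\qquad g\in G_s,\ a\subset s\in\mathcal S_0.\tag{4.9}$$
For $a\in\mathcal S_0$, (4.8) also gives $\int\omega_ae^\eta\le C$. Thus, for a constant $t\ge0$,
$$\int\omega_a\psi u\le C(t+\|u\|_{(a)})\quad\text{whenever }u\le t.\tag{4.10}$$

Set $\zeta=\eta-\Pi\eta\le0$. We claim that $\int\omega_a\psi\zeta\le CN_a^-$ for $a\in\mathcal S_0$. In Poisson regression $\zeta=0$. In the density contexts, where $\mathcal N$ will be the bounded functions of $x$, we have $\zeta=\int\eta\,dy$. There the integral vanishes if $a\subset\{1,\dots,M\}$. Otherwise $\|\zeta\|_{(a)}\le N_a^-$, and (4.10) applies with $t=0$.

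Since $\psi\eta\ge c|\eta|-C$, we conclude that
$$cN_a\le C+CN_a^-+\int\omega_a\psi\,\Pi\eta,\qquad a\in\mathcal S_0.\tag{4.11}$$
In particular, $N_\emptyset\le C$. Fix ε small enough that the terms $C\varepsilon N_a$ arising from (4.9) below can be absorbed.

If $d=L$, apply (4.9) with $s=\{1,\dots,L\}$ and $g=\Pi\eta$. Then (4.11) gives $N_a\le C(1+N_a^-)$, and we finish as in Lemma 4.2.

Now let $d\le2$. For a singleton $a$, set $u=\mathcal A_a\eta$, so that $\eta-u=\sum_{s\supset a}\Pi_s\eta$. By (4.9), $\int\omega_a\psi(\eta-u)\le C\varepsilon(N_a+N_\emptyset)$. Convexity of $t\mapsto e^t-\lambda t$ gives
$$\psi(\eta-u)\ge c|\eta|-C(1+e^u+|u|).$$
Since $u$ is free of the variable in $a$, Jensen's inequality gives $\int\omega_a(e^u+|u|)\le\int(e^\eta+|\eta|)\le C$. Therefore $N_a\le C$. By (4.7), $\mathrm{av}_s|\Pi_s\eta|\le C$ everywhere when $\#s\le1$. If such an $s$ is in $\mathcal S$, then $\|\Pi_s\eta\|_\infty\le C$.

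Set $\Gamma=1+\max_{s\in\mathcal S}\|\Pi_s\eta\|_\infty$, and let $s\in\mathcal S$ be a pair. We have $\sum_{t\subset s}\Pi_t\eta=\mathcal A_{s^c}\eta\le\mathcal A_{s^c}e^\eta$. By (4.8) and the preceding paragraph, $\mathrm{av}_s(\Pi_s\eta)_+\le C$.

On an $s$-cell, $\Pi_s\eta$ is a bivariate polynomial with Lipschitz constant at most $CK\Gamma$. If it takes a value $v>0$, it is at least $v/2$ on a fraction $c(v/\Gamma)^2$ of the cell. Thus $v^3\le C\Gamma^2$. Consequently $\Pi_s\eta\le C\Gamma^{2/3}$ for every $s\in\mathcal S$.

For a pair $a\in\mathcal S$, bound the last term of (4.11) by applying (4.9) to $\Pi_a\eta$ and (4.10) to the other $\Pi_s\eta$. Since $N_a^-\le C$, we get $N_a\le C\Gamma^{2/3}$. By (4.7) and Lemma 3.1, $\Gamma\le C\Gamma^{2/3}$, so $\Gamma\le C$. □

LEMMA 4.4. *Let $g_1,g_2\in G$ be bounded by $T$. If $|R'(g_1)k-R'(g_2)k|\le\tau\|k\|_1$ for all $k\in G$, then $\|g_1-g_2\|_\infty\le C\tau$, where $C$ depends on $T$.*

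PROOF. Set $\eta=\varphi_{g_1}-\varphi_{g_2}\in\bar G$. By (4.4), for $k\in\bar G$,
$$\Big|\int w\eta k\Big|=\Big|\int w\eta\,\Pi k\Big|\le C\tau\|k\|_1.$$
The Hahn–Banach theorem provides a function $u$ with $\|u\|_\infty\le C\tau$ and $w\eta-u\perp\bar G$. Apply Lemma 4.2 with $\psi=w\eta-u$ and $r=2$, noting that $\Pi\eta=g_1-g_2$. □

Condition 2 is assumed for the rest of the paper.

LEMMA 4.5. *We have $\|g_n^*\|_\infty=O(1)$, and $h^*$ exists and is bounded.*

PROOF. Every bounded $h\in H$ is the $L_2$ limit of a uniformly bounded sequence of members of $G$, and the convergence is uniform if $h$ is continuous. To see this, take as the coefficient of $B_{sj}$ the average of $\Pi_sh$ over its support, sum over $j$ and $s$, and apply Π.

Under (a) or (b), the bound on $g_n^*$ follows from Lemma 4.2 or 4.3, applied to $\eta=\varphi_n^*$ and $\psi=\psi_{g_n^*}$. A subsequence of $g_n^*$ then converges weakly in $L_2$ to a bounded $h^*\in H$. On uniformly bounded sets, $R$ is convex and $L_2$-continuous, hence weakly lower semicontinuous. So $R(h^*)\le R(h)$ for all bounded $h\in H$.

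It follows that the bounded function $\psi_{h^*}$ is orthogonal to the bounded members of $H$, and by $L_1$ approximation to all of $H$. The tangent inequality for the convex loss gives $R(h)\ge R(h^*)$ on $H$. By strict convexity, equality holds only if $h=h^*$ almost everywhere.

Under (c), $h^*=\Pi\varphi^*$ is continuous. Choose $g\in G$ with $\|g-h^*\|_\infty\to0$. Then $|R'(g)k|\le\tau_n\|k\|_1$ on $G$, where $\tau_n\to0$. For $0\le t\le1$, let $g^t$ minimize $R(k)-(1-t)R'(g)k$ over $k\in G$. For large $n$ it exists by (4.6), and it is continuous in $t$ by (4.2) and the implicit function theorem. Moreover, $g^0=g$ and $g^1=g_n^*$.

By Lemma 4.4, $\|g^t-g\|_\infty\le1$ implies $\|g^t-g\|_\infty\le C\tau_n$. Continuity in $t$ now gives $\|g_n^*-g\|_\infty\le C\tau_n$. □

We turn to the random part of the error. Let $F$ be a function of $n$ independent observations. Let $F^{(i)}$ be its value when $W_i$ is replaced by an independent copy $\tilde W_i$, and set
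$$V(F)=\sum_i\tilde E(F-F^{(i)})_+^2,$$
where $\tilde E$ integrates over the copies only.

LEMMA 4.6. *Suppose that $P(V(F)>v_n)\le\pi_n$, where $v_n\log n\to0$ and $\pi_n>0$ is negligible. If $P(F\le a)\ge1/2$, then $F\le a+o(1)$ outside a negligible event. Both bounds depend only on the sequences $v_n$ and $\pi_n$.*

PROOF. Set $U=\min\{1,(F-a)_+\}$, so that $V(U)\le\min\{V(F),n\}$. We use the Efron–Stein inequality and the symmetrized modified logarithmic Sobolev inequality [Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 6.15]. They give $\operatorname{var}U\le EV(U)$ and, for $u>0$,
$$uE(Ue^{uU})-Ee^{uU}\log Ee^{uU}\le u^2E[e^{uU}V(U)].$$

Since $P(U=0)\ge1/2$, the first inequality gives $(EU)^2\le2(v_n+n\pi_n)\to0$. Set
$$\lambda=\min\{(\log n/v_n)^{1/2},\tfrac12\log(1/\pi_n)\},\qquad v=v_n+n\pi_ne^\lambda.$$
Then $\lambda/\log n\to\infty$ and $\lambda v\to0$. By the second inequality, the derivative of $u^{-1}\log Ee^{uU}$ is at most $v$ on $(0,\lambda]$. Hence $\log Ee^{\lambda U}\le\lambda(EU+\lambda v)$, and
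$$P\big(U>EU+\lambda v+(\log n/\lambda)^{1/2}\big)\le\exp\big(-(\lambda\log n)^{1/2}\big).\qquad\square$$

Choose $b=b_n\to\infty$ with $b^2\delta_n\log n\to0$. Call $W_i$ *large* if $\nu_{W_i}(\mathcal Z)>b$, and *small* otherwise. Let $\nu_n=n^{-1}\sum_i\nu_{W_i}$, and let $\nu_n^>$ be the part of this sum due to large observations. Set $\mathcal B=\{g\in G:\|g-g_n^*\|_\infty\le5\}$.

There is an event Ω with negligible complement on which
$$\nu_n(Q)\le C|Q|,\qquad\nu_n^>(Q)\le o(1)|Q|,\qquad R_n''(g)[k,k]\ge c\|k\|_2^2\tag{4.12}$$
for all cells $Q$, all $g\in\mathcal B$ and all $k\in G$. The last inequality follows from (4.2) and Lemma 3.2. For the first two, (4.3) gives $E\nu_W(Q)^j\le j!\,C^j|Q|$ and $E\nu_n^>(Q)\le o(1)|Q|$. By Bernstein's inequality, deviations exceeding $(\delta_n\log n)^{1/4}|Q|$ are negligible.

We will repeatedly use the following fact.

(P) *Let Θ be convex on $G$, with $\Theta''[k,k]\ge c\|k\|_2^2$ on $\mathcal B$. Suppose that $\|g-g_n^*\|_\infty\le4$ and $|\Theta'(g)k|\le a_n\|k\|_2$ on $G$, where $J^{d/2}a_n\to0$. Then, for large $n$, Θ has a unique minimizer, which is within $L_2$ distance $Ca_n$ of $g$.*

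Indeed, the $L_2$ ball of radius $3a_n/c$ about $g$ lies in $\mathcal B$ by Lemma 3.1, and $\Theta>\Theta(g)$ on its boundary.

We connect $g_n^*$ to $\hat g$ by a path. For $0\le t\le1$, set
$$\ell_t(g)=\ell(g)-(1-t)\ell'(g_n^*)g,\qquad R_{n,t}(g)=n^{-1}\sum_i\ell_t(g;W_i).$$
Then $\ell_t$ satisfies (4.1) on $\mathcal B$, $R_{n,t}''=R_n''$, and $E\ell_t=R$ on $G$.

Members of $G$ are piecewise polynomials of fixed degree. So there is a set $\mathcal Z_n$ of at most $CJ^L$ points such that $\|g\|_\infty\le2\max_{\mathcal Z_n}|g|$ for $g\in G$. If $R_{n,t}$ has a unique minimizer on $G$, call it $g_t$ and set
$$F_t=\min\Big\{1,\max_{\mathcal Z_n}|g_t-g_n^*|\Big\}.$$
Otherwise set $F_t=1$ and $g_t=g_n^*$.

In the next two lemmas we condition on the indices and values of the large observations. The observations remain independent. The large ones are constants, and the others have the distribution of $W$ given that it is small. We consider only those conditioning values for which $\Omega^c$ has conditional probability at most $P(\Omega^c)^{1/2}$; by Markov's inequality, the rest form a negligible event. All bounds are uniform in these values and in $t$.

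LEMMA 4.7. *On Ω, $V(F_t)\le Cb\delta_n$. On $\Omega\cap\{F_t<1\}$, $V(\pm g_t(z))\le Cb\delta_n$ for every $z$.*

PROOF. Fix a sample in Ω. Replace one small observation by another. For $g\in\mathcal B$, this changes $R_{n,t}'(g)k$ by at most $CbJ^{d/2}\|k\|_2/n$, and it changes $R_{n,t}''(g)[k,k]$ by at most $Cb\delta_n\|k\|_2^2$. Thus (P) can be used to pass in either direction between the two samples.

If $F_t$ equals 1 for the sample and for all such replacements, there is nothing to prove. Otherwise (P) shows that $g_t$ is a true minimizer, with $\|g_t-g_n^*\|_\infty\le3$. Applying (P) again, every replacement of $W_i$ produces a unique minimizer $g_t+\Delta_i\in\mathcal B$, and
$$\|\Delta_i\|_2\le CbJ^{d/2}/n.\tag{4.13}$$
It suffices to bound the finite quantity $S=\sup_z\sum_i\tilde E\Delta_i^2(z)$. (For $F_t$, use a point of $\mathcal Z_n$ at which the maximum is attained.)

Fix $z$, and define $v\in G$ by $R_n''(g_t)[v,k]=k(z)$ for $k\in G$. Taking $k=v$ shows that $\|v\|_2^2\le CJ^d$. For a small $W_i$, the score equation of the modified sample gives
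$$|R_{n,t}'(g_t+\Delta_i)v|\le Cn^{-1}\big(\nu_{W_i}|v|+\nu_{\tilde W_i}|v|\big).$$
Expand the left side about $g_t$, where $R'_{n,t}$ vanishes. By (4.1),
$$|\Delta_i(z)|\le Cn^{-1}\big(\nu_{W_i}|v|+\nu_{\tilde W_i}|v|\big)+C\nu_n(v^\dagger\Delta_i^2).$$

For a small observation, $(\nu_W|v|)^2\le b\,\nu_Wv^2$. By (4.3), (4.12) and Lemma 3.1, the first term therefore contributes at most $Cb\|v\|_2^2/n\le Cb\delta_n$ to $\sum_i\tilde E\Delta_i^2(z)$. For the second term, the Schwarz inequality, (4.5) and (4.13) give
$$\sum_i\tilde E\big[\nu_n(v^\dagger\Delta_i^2)\big]^2\le\sum_i\tilde E\big[\nu_n(\Delta_i^2)\,\nu_n\big((v^\dagger)^2\Delta_i^2\big)\big]\le\frac{Cb^2J^d}{n^2}\,S\,\nu_n\big((v^\dagger)^2\big)\le Cb^2\delta_n^2S .$$
Hence $S\le Cb\delta_n+Cb^2\delta_n^2S$. Since $b\delta_n\to0$, the result follows. □

LEMMA 4.8. *If $F_t\le1/2$ with conditional probability at least $1/2$, then $F_t\le o(1)$ outside an event of negligible conditional probability.*

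PROOF. By Lemmas 4.6 and 4.7, $F_t<1$ outside a negligible event. The same lemmas can therefore be applied to $\pm g_t(z)$ for $z\in\mathcal Z_n$. We obtain an event $\Omega_t\subset\Omega\cap\{F_t<1\}$, with negligible complement, on which each $g_t(z)$, $z\in\mathcal Z_n$, is within $o(1)$ of its median.

Let $\bar g$ be the value of $g_t$ at one fixed point of $\Omega_t$. Then $\bar g\in\mathcal B$ is nonrandom under the conditioning, and $\|g_t-\bar g\|_\infty\le o(1)$ on $\Omega_t$. It remains to locate $\bar g$.

Fix $k\in G$ with $\|k\|_1=1$, and set $\xi(W)=\ell_t'(\bar g;W)k$. On $\Omega_t$ we have $R_{n,t}'(g_t)k=0$. So (4.1), (4.5) and (4.12) give
$$\Big|n^{-1}\sum_i\xi(W_i)\Big|\le C\|\bar g-g_t\|_\infty\,\nu_n|k|\le o(1).$$
By (4.3) and Lemma 3.1, the conditional variance of this average is at most $C\|k\|_2^2/n\le C\delta_n$. Its conditional mean is therefore $o(1)$.

The proportion of large observations is $o(1)$ by (4.12). Hence that conditional mean equals
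$$n^{-1}\sum_{W_i\text{ large}}\xi(W_i)+[1+o(1)]\,E[\xi(W);\,W\text{ small}].$$
The first term is at most $C\nu_n^>|k|\le o(1)$ in absolute value. By (4.3), the second is $E\xi(W)+o(1)=R'(\bar g)k+o(1)$.

These bounds are uniform in $k$, so $|R'(\bar g)k|\le o(1)\|k\|_1$ on $G$. Lemma 4.4 now gives $\|\bar g-g_n^*\|_\infty\le o(1)$. □

PROOF OF THEOREMS 2.1 AND 2.2. On Ω we have $F_0=0$, so Lemma 4.8 applies at $t=0$. Suppose that it applies at $t$. On $\Omega\cap\{F_t\le1/4\}$,
$$|R_{n,t+1/n}'(g_t)k|=n^{-1}|R_n'(g_n^*)k|\le C\|k\|_2/n.$$
By (P), $F_{t+1/n}\le1/2$ on this event, so the lemma applies at $t+1/n$. Its conclusion is the same at every step, and thus no errors accumulate.

After $n$ steps we reach $R_{n,1}=R_n$. Outside a negligible event, therefore, $\hat g$ exists, is unique and satisfies $\|\hat g-g_n^*\|_\infty\le o(1)$. Together with (3.3) and Lemmas 3.3 and 4.5, this proves Theorem 2.1.

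The hypotheses of Lemma 3.4 follow from Lemma 4.5, (4.1)–(4.3), (4.5) and (4.12). That lemma and Lemma 3.3 give Theorem 2.2. □

PROOF OF THEOREM 2.3. Use coordinates in a basis $\phi_j$ of $G$ that is orthonormal for $R''(g_n^*)$. Apply Lemma 3.2 to the contribution of the small observations to $R_n''(g_n^*)$. The contribution of the large observations and its mean are $o_P(1)$ by (4.12) and (4.3). So $R_n''(g_n^*)=I+o_P(1)$ in operator norm.

By the third derivative bound in (4.1) and Theorem 2.1, the same holds for $R_n''$ and $R''$ uniformly on the segment from $g_n^*$ to $\hat g$. Let ξ be the score vector $(\ell'(g_n^*)\phi_j)_j$ and $\bar\xi$ its sample mean. The score equation and Taylor's formula yield
$$R(\hat g)-R(g_n^*)=\tfrac12|\bar\xi|^2[1+o_P(1)].$$

Now $E\xi=0$ and $E|\xi|^2=t_n$. By (3.2), (4.1) and (4.3), $E|\xi|^4\le CJ^{2d}$, and the covariance matrix Σ of ξ has bounded norm. Thus $n|\bar\xi|^2$ has mean $t_n=O(D_n)$ and variance at most
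$$n^{-1}E|\xi|^4+2\operatorname{tr}\Sigma^2=o(D_n^2).$$
This proves the first assertion.

In a correct model, the information identity gives $E[\ell'(h^*)\phi_j]^2=R''(h^*)[\phi_j,\phi_j]$. By (3.2), (4.1), (4.3) and (4.5),
$$\sum_jE\big[\ell'(g_n^*)\phi_j-\ell'(h^*)\phi_j\big]^2\le CJ^d\|g_n^*-h^*\|_2^2$$
and
$$\Big|\sum_jR''(h^*)[\phi_j,\phi_j]-D_n\Big|\le CJ^d\|g_n^*-h^*\|_1 .$$
Both bounds are $o(D_n)$ because $\rho_n\to0$. Hence $t_n/D_n\to1$. □

## 5. Density estimation

We treat densities and conditional densities together, taking $f_X=1$ when $M=0$. We verify (4.1)–(4.6), after which the arguments of Section 4 apply as written.

Let $\mathcal N$ be the space of bounded measurable functions of $x$. Set
$$\nu_Wk=k(Z)+\int k(X,y)\,dy,\qquad k^\dagger(x,y)=|k(x,y)|+\int|k(x,y')|\,dy',$$
$$\Psi(k;W)=\int k^2(X,y)\,dy,\qquad\psi_h=f_X\,(e^{\varphi_h}-f_{Y|X}).$$
The measure $\nu_W$ has mass 2, and its mean has the bounded density $f+f_X$. This gives (4.3). The Schwarz inequality gives (4.5).

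Let $E_h$ denote integration in $y$ against the density $\exp\varphi_h(X,y)$. If $\|h\|_\infty\le T$, this density lies between $e^{-2T}$ and $e^{2T}$. The loss is convex, and
$$\ell'(h)k=E_hk-k(Z),\qquad\ell''(h)[k,u]=E_h[(k-E_hk)u],$$
$$\ell'''(h)[k,u,u]=E_h\big[(k-E_hk)(u-E_hu)^2\big].$$

We have $|k-E_hk|\le Ck^\dagger$ and $\int k^\dagger dy\int u^2dy\le2\int k^\dagger u^2dy$, so (4.1) holds. For $k\in H$ we have $\int k\,dy=0$, and hence
$$\ell''(h)[k,k]\ge e^{-2T}\min_{a\in\mathbb R}\int[k(X,y)-a]^2dy=e^{-2T}\Psi(k;W).$$
This is (4.2).

Taking the expectation of $\ell'(h)k$ gives $R'(h)k=\int\psi_hk$. Since $\int\psi_h\,dy=0$, we have $\psi_h\perp\mathcal N$. The mean value theorem for the exponential function gives the rest of (4.4).

For $g\in G$, we have $\int(\varphi_g)_+\le\int e^{\varphi_g}=1$ and $g=\Pi\varphi_g$. Therefore
$$R(g)=\int f|\varphi_g|-2\int f(\varphi_g)_+\ge c\|g\|_1-C,$$
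which is (4.6).

Three further points were used in Section 4.

First, if $\eta\in\bar G$ and $s\notin\mathcal S$, then either $\Pi_s\eta=0$ or $s\subset\{1,\dots,M\}$. Thus $\omega_a\Pi_s\eta\in\mathcal N$ for $a\subset s$, as asserted after Lemma 4.1.

Second, Jensen's inequality gives $\kappa(\cdot\,;g)\ge0$ for $g\in G$. So $\varphi_n^*\le g_n^*=\Pi\varphi_n^*$, and Lemma 4.3 applies with $w=f_X$ and $\lambda=f_{Y|X}$.

Third, the bounds for $\hat g$ must be transferred to $\hat\varphi$. For $h_1$ and $h_2$ bounded by $T$,
$$|\kappa(x;h_1)-\kappa(x;h_2)|\le e^{2T}\int|h_1(x,y)-h_2(x,y)|\,dy.$$
Hence $h\mapsto\varphi_h$ is Lipschitz on uniformly bounded sets, in both $L_2$ and $L_\infty$.

This completes the proofs of Theorems 2.1–2.3 in the density contexts. □
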